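# Prioritization with a Total Order: A Short Proof

Claude

*Autonomous unpublished manuscript*

Koç and Morton (2015) prove that requiring a priority list to be a total order does not change the optimal value of the linear programming relaxation of their activity-prioritization model. We give a short proof under the same assumptions: finitely many activities and scenarios, and arbitrary side constraints on the second-stage decisions. We choose the ordering variables so that the cycle-elimination constraints follow from the linking constraints by one addition and one maximization. The proof needs no lemmas and also covers the integer programs. We include brief proofs of their two other theorems, which relate activity prioritization to scenario prioritization.

*Keywords:* priority lists; stochastic programming; linear ordering; LP relaxation

## 1. Introduction

In a prioritization problem, a decision maker ranks activities before learning their costs or the available budget. The activities selected in each scenario must then respect that ranking. Koç and Morton (2015) model this problem as a two-stage stochastic integer program with a variable for each ordered pair of activities. Their basic model permits ties, and a second model adds cycle-elimination constraints to force a total order. Their Theorem 1, which they present as the main result comparing these models, says that the added constraints leave the optimal value of the linear programming (LP) relaxation unchanged. We give a simpler proof of that theorem.

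A small example illustrates the approach. Suppose that three activities are selected in every scenario. The basic model then accepts any pairwise priorities, even cyclic ones, so a proof must replace the ordering variables. The published construction treats the activities symmetrically and sets every ordering variable to $1/2$. Ours favors the larger index whenever the selection decisions allow it, and returns the list $3,2,1$. We show that this tie-breaking rule also works for fractional selections, and that it is easier to verify than the symmetric rule.

The closest earlier work is the proof of Koç and Morton (2015), which is the only proof of the theorem that we know. From it we take the idea of comparing two activities through their largest difference over the scenarios. Yu and Shen (2021) extend prioritization to multistage facility location. Correa and Schulz (2005) and Ambühl and Mastrolilli (2009) show that transitivity constraints can be relaxed in precedence-constrained scheduling. Their arguments use the structure of the objective coefficients, whereas the objective plays no role here. Writing the two cycle constraints on a triple as one two-sided inequality is standard for the linear ordering polytope (see Grötschel et al. 1985, Martí and Reinelt 2011). Binary matrices with nested rows are classical as Guttman scales, Ferrers relations, or biorders (see Christophe et al. 2004).

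In §2, we state the activity-prioritization model. In §3, we prove the main theorem and compare the proof with the original. In §4, we prove Theorems 2 and 3 of Koç and Morton (2015), so that all three of their theorems are covered, under their original numbers. The new argument is the one in §3, while §4 condenses known ideas. Section 5 gives closing remarks. None of our proofs relies on a cited result.

## 2. Activity Prioritization

We use the following notation for model (5) of Koç and Morton (2015).

*Indices and sets:*

- $i,j,k\in I=\{1,\dots,n\}$: activities, numbered arbitrarily
- $\omega,\nu\in\Omega$: scenarios, where $\Omega$ is finite and nonempty

*Data:*

- $q^\omega$: probability of scenario $\omega$
- $\mathbf c_x^\omega,\mathbf c_y^\omega$: cost vectors
- $\mathbf A^\omega,\mathbf b^\omega$: resource consumption and availability
- $C^\omega$: an arbitrary set of permitted second-stage decisions

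*Decision variables:*

- $s_{ij}$: indicates that activity $i$ ranks at least as high as activity $j\ne i$
- $x_i^\omega$: indicates that activity $i$ is selected in scenario $\omega$
- $\mathbf y^\omega$: other decisions in scenario $\omega$

*Formulation:*

$$
\begin{aligned}
\min_{\mathbf s,\mathbf x,\mathbf y}\quad & \sum_{\omega\in\Omega}q^\omega(\mathbf c_x^\omega\mathbf x^\omega+\mathbf c_y^\omega\mathbf y^\omega) && &&\text{(1a)}\\
\text{s.t.}\quad & s_{ij}+s_{ji}\ge 1, && i<j, &&\text{(1b)}\\
& x_i^\omega\ge x_j^\omega+s_{ij}-1, && i\ne j,\ \omega\in\Omega, &&\text{(1c)}\\
& \mathbf A^\omega\mathbf x^\omega\le\mathbf b^\omega,\quad(\mathbf x^\omega,\mathbf y^\omega)\in C^\omega, && \omega\in\Omega, &&\text{(1d)}\\
& \mathbf s,\mathbf x\text{ binary}. && &&\text{(1e)}
\end{aligned}
$$

As in the source, the *LP relaxation* lets the entries of $\mathbf s$ and $\mathbf x$ range over $[0,1]$ and keeps (1d) intact, whether or not $C^\omega$ is polyhedral. The *projection* of a model is the set of pairs $(\mathbf x,\mathbf y)$ that are feasible together with some $\mathbf s$. All models below have objective (1a), which does not involve $\mathbf s$. Equal projections therefore give equal optimal values.

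The linking constraints (1c) for $(i,j)$ and $(j,i)$, written together, read

$$
s_{ij}-1\ \le\ x_i^\omega-x_j^\omega\ \le\ 1-s_{ji}. \tag{2}
$$

## 3. Prioritization with a Total Order

The total-order model, which is model (9) of Koç and Morton (2015), excludes cycles of length two and three:

$$
\begin{aligned}
\min_{\mathbf s,\mathbf x,\mathbf y}\quad & \text{(1a)}\quad\text{s.t. (1b)–(1e) and}\\
& s_{ij}+s_{ji}\le 1, && i<j, &&\text{(3a)}\\
& s_{ij}+s_{jk}+s_{ki}\le 2, && i,j,k\text{ distinct}. &&\text{(3b)}
\end{aligned}
$$

**Theorem 1.** *The LP relaxations of models (1) and (3) have the same projection, and hence the same optimal value. So do the integer programs themselves.*

*Proof.* Model (3) only adds constraints. Thus, given $(\mathbf s,\mathbf x,\mathbf y)$ feasible to the relaxation of (1), it suffices to find $\mathbf t$ such that $(\mathbf t,\mathbf x,\mathbf y)$ is feasible to the relaxation of (3), with $\mathbf t$ binary whenever $\mathbf x$ is.

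Let $\Omega_0$ be $\Omega$ with a new index $0$, and put $x_i^0=0$ for all $i$. Because $\mathbf s\le\mathbf 1$, inequality (2) holds for $\omega=0$ as well. Define

$$
t_{ij}=\max_{\omega\in\Omega_0}\,(x_i^\omega-x_j^\omega),\qquad t_{ji}=1-t_{ij},\qquad i<j. \tag{4}
$$

Then $\mathbf t$ has entries in $[0,1]$, is binary whenever $\mathbf x$ is, and satisfies (1b) and (3a). For $i<j$, we have $t_{ij}\le 1-s_{ji}\le s_{ij}$ by (2) and (1b). Hence (2) and (4) give

$$
t_{ij}-1\ \le\ x_i^\omega-x_j^\omega\ \le\ t_{ij},\qquad \omega\in\Omega_0. \tag{5}
$$

This is (2) with $\mathbf t$ in place of $\mathbf s$, so (1c) holds.

For $i<j<k$, add $x_j^\omega-x_k^\omega$ to all three members of (5), and maximize each over $\omega\in\Omega_0$:

$$
t_{ij}+t_{jk}-1\ \le\ t_{ik}\ \le\ t_{ij}+t_{jk}. \tag{6}
$$

The left inequality is $t_{ij}+t_{jk}+t_{ki}\le2$, and the right one is $t_{ik}+t_{kj}+t_{ji}\le2$. These are the two constraints (3b) on $\{i,j,k\}$. $\square$

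We now compare this argument with the original. Koç and Morton (2015) denote the maximum in (4) by $\alpha_{ij}^+$, use it for both orders of each pair, and set

$$
\hat s_{ij}=\tfrac12\,(1+\alpha_{ij}^+-\alpha_{ji}^+).
$$

Each constraint (3b) then involves six maxima. To control them, their Lemmas 1 and 2 establish four families of inequalities, numbered (10)–(13) in their paper, and a further argument checks the linking constraints. Our proof saves work in three ways.

First, assignment (4) involves only three maxima per triple. For this assignment, the bounds (6) are the cycle-elimination constraints themselves, so their six-term inequality (13) is not needed. They do use a one-sided assignment after their Lemma 4, for models without cycle constraints, but they orient each pair separately. Orienting all pairs by one fixed order is what yields (3b). In the example of §1, a cyclic orientation would produce a cycle.

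Second, the two sides of (6) are their inequalities (11) and (12), restricted to increasing triples. They prove these separately, and their proof of (11) follows a maximizing scenario through a chain of estimates, with an extra case for the positive part. Here both sides come in one step from (5), which must be checked in any event. The index $0$ absorbs the positive parts.

Third, $\hat{\mathbf s}$ can be fractional when $\mathbf x$ is binary. They treat the integer case by a separate argument on refinements of priority lists (their Proposition 1 and Corollary 1). Assignment (4) preserves integrality, so one proof serves both cases.

## 4. Scenario Prioritization

We view $\mathbf x$ as a matrix with a row for each activity and a column for each scenario. A *priority list* for $I$ is an ordered partition of $I$ into nonempty levels. It is *consistent* with $\mathbf x$ if rows on the same level are equal and each row is componentwise at least every row on a later level. We define priority lists for $\Omega$ and their consistency in the same way, using columns. These are the conditions in Theorem 2 of Koç and Morton (2015). Changing the list leaves $(\mathbf x,\mathbf y)$ untouched, and so affects neither the cost nor (1d).

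The next result is the classical symmetry of Guttman scales, and we prove it by the usual device of ranking by total score.

**Theorem 2.** *A binary matrix $\mathbf x$ has a consistent priority list for $I$ if and only if it has one for $\Omega$. Given $\mathbf x$ and a list of either kind, a list of the other kind can be constructed in $O(|I||\Omega|)$ time.*

*Proof.* Arrange the columns according to a consistent list for $\Omega$. Each row then consists of ones followed by zeros. Thus, rows with equal sums are equal, and a row with a larger sum is componentwise at least a row with a smaller sum. Grouping the activities by row sum, in decreasing order, gives a consistent list for $I$. Computing the sums and bucket sorting them takes $O(|I||\Omega|)$ time. For the converse, transpose $\mathbf x$. $\square$

The scenario-prioritization model, which is model (17) of Koç and Morton (2015), attaches the ordering variables to pairs of scenarios:

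$$
\begin{aligned}
\min_{\mathbf s,\mathbf x,\mathbf y}\quad & \text{(1a)}\quad\text{s.t. (1d), (1e), and}\\
& s_{\omega\nu}+s_{\nu\omega}\ge1, && \omega\ne\nu, &&\text{(7a)}\\
& x_i^\omega\ge x_i^\nu+s_{\omega\nu}-1, && \omega\ne\nu,\ i\in I. &&\text{(7b)}
\end{aligned}
$$

We compare it with model (1) using the symmetry of inequality (8) below, an observation due to Koç and Morton (2015).

**Theorem 3.** *The LP relaxations of models (1) and (7) have the same projection, and hence the same optimal value.*

*Proof.* Let $\mathbf x$ have entries in $[0,1]$. We claim that some $\mathbf s$ with entries in $[0,1]$ satisfies (1b) and (1c) if and only if

$$
(x_i^\omega-x_j^\omega)-(x_i^\nu-x_j^\nu)\le1,\qquad i,j\in I,\ \ \omega,\nu\in\Omega. \tag{8}
$$

Inequality (8) is trivial for $i=j$. For $i\neq j$, if $\mathbf s$ exists, then (2) places both differences in an interval of length $2-s_{ij}-s_{ji}\le1$, which gives (8).

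Conversely, suppose that (8) holds. It extends to $\omega,\nu\in\Omega_0$ because each difference lies in $[-1,1]$. Define $\mathbf t$ by (4). Maximizing (8) over $\omega\in\Omega_0$ gives the left side of (5), and the right side holds by definition. So $\mathbf t$ has entries in $[0,1]$ and satisfies (1b) and (1c), which proves the claim.

Constraints (7a) and (7b) are (1b) and (1c) for the transpose of $\mathbf x$, and system (8) is unchanged by transposition. Both projections are therefore described by (8), (1d), and $\mathbf 0\le\mathbf x\le\mathbf 1$. $\square$

## 5. Conclusions

We have shown that breaking ties by a fixed numbering of the activities turns any feasible solution of the activity-prioritization model, or of its LP relaxation, into one that satisfies the cycle-elimination constraints. The second-stage decisions do not change, and the cycle constraints on a triple follow in one step from the linking constraints on a pair.

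Because the proofs compare projections, they apply to any objective function of $(\mathbf x,\mathbf y)$ and under any further constraints on those variables. In particular, the three formulations give equal LP bounds after any common branching decisions on $\mathbf x$.
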